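\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
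\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\tol}{\stackrel{\mathcal L}{\to}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\title{Virtual Historical Simulation for large portfolios chosen from the data: a sharp condition for asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual Historical Simulation estimates the conditional Value-at-Risk (VaR) of a portfolio by fitting a univariate volatility model to the returns that today's composition would have earned in the past. Its asymptotic normality is known for one fixed composition and a correctly specified model. We allow the model to be misspecified, the number $m$ of assets to grow polynomially with the sample size $n$, and the composition to be any function of the last $k$ return vectors, with bounded gross exposure. The estimation error is then of order $n^{-1/2}+G/n$, where
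$G=\min\{k^{1/2}m^{1/4},\,k^{2/3}\log^{1/3}(e+mk^{-2/3})\}$,
and it is asymptotically normal when $G=o(\sqrt n)$. Both statements are sharp, including the logarithm. We deduce a feasible confidence interval for the next day's VaR. For a fixed composition, we also recover the original theorem under weaker assumptions.
\end{abstract}

\section{Introduction}

Capital requirements for market risk rest on the conditional Value-at-Risk (VaR), which has to be estimated from past returns. A risk manager therefore needs to know how large the estimation error can be, and whether it leans towards optimism.

For a single asset these questions are well understood. With independent and identically distributed (iid) innovations, Francq and Zako\"ian (2015) obtained the joint limit law of the Quasi-Maximum Likelihood (QML) estimator and the residual quantile, and Francq and Zako\"ian (2022) studied the whole residual empirical process. Beutner, Heinemann and Smeekes (2021, 2024) justified confidence intervals (CI) at the end of the sample and a residual bootstrap. For dependent innovations, see Escanciano (2009) on the QML estimator and Beutner, Schaumburg and Spanjers (2024) on the bootstrap.

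For portfolios, one can model the vector of returns, as in Francq and Zako\"ian (2018), but this is difficult when there are many assets. Francq and Zako\"ian (2020), hereafter FZ, studied a univariate alternative called Virtual Historical Simulation (VHS). It applies the current composition to all past returns and fits a volatility model to the resulting series. Their Theorem 3.1 gives the joint asymptotic normality of the QML estimator and the residual quantile.\footnote{Statements of FZ are numbered as in the arXiv version.}

Three features limit the scope of that theorem. The number of assets is fixed, although the method is intended for large portfolios. The volatility model has to be correct for the portfolio at hand, although GARCH models are not stable under aggregation. Finally, the composition is held fixed as the sample grows, whereas today's composition is typically determined by the returns used for estimation. Ju and Pearson (1999) pointed out, for VaR based on an estimated covariance matrix, that such reuse of the data leads to underestimation of risk.

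The aim of this article is to remove the three restrictions together and to find exactly how far the normal approximation extends. Let $n$ be the sample size and $m$ the number of assets, and let the composition depend on the last $k$ observations. We prove that the VHS estimator is asymptotically normal for every such rule when
\begin{equation}\label{kstar}
k=o(k_*),\qquad k_*=\max\left\{\frac{n}{\sqrt m},\ \frac{n^{3/4}}{\log^{1/2}(e+m/\sqrt n)}\right\}.
\end{equation}
When \eqref{kstar} fails and $m\ge3$, normality fails for some long-only rule, even with iid Gaussian returns. We obtain the exact order of the worst error for all $k\le n$. The price of this generality is a moment condition on the returns that FZ do not need. A separate theorem therefore returns to their setting and proves their result under a weakened form of their own assumptions.

The closest results on uniformity over portfolios concern independent data and involve no volatility filter. Bartl and Mendelson (2023a, b) bound the empirical distribution of linear forms uniformly over a set of directions, by means of Talagrand's $\gamma_1$ functional. On an $\ell_1$ ball this functional is of order $\sqrt m$ up to logarithms, which anticipates our factor $m^{1/4}$. Cube-root rates under $\ell_1$ constraints are familiar in classification (see e.g.\ Chinot et al.\ (2022)). Lakshminarayan (2026) studies sample quantiles along an estimated direction. Our proofs combine Maurey's sampling device (Pisier (1981)), which Schapire et al.\ (1998) applied to indicators, with averaged chaining in the spirit of Audibert and Bousquet (2007) and the martingale projections of Wu (2005). The main difficulty is to lose no logarithmic factor, with dependent returns that have only finitely many moments.

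Section \ref{s2} defines the estimator and the portfolio rules. Section \ref{s3} contains the asymptotic results, Section \ref{s4} gives two analytical illustrations, and Section \ref{s5} concludes. All proofs are in the Appendix.

\section{Estimating the conditional VaR}\label{s2}

\subsection{The VHS estimator}

For each $n$, let $(\by_t)_{t\in\mathbb Z}$ be a stationary process of $m=m_n$ returns, whose law may depend on $n$. We observe $\by_1,\dots,\by_n$. The admissible compositions form a set $\cX=\cX_n\subset\mathbb R^m$, and the virtual returns of $\bx\in\cX$ are $r_t(\bx)=\bx'\by_t$. Given a function $\sigma$ and a compact convex set $\Theta\subset\mathbb R^d$, neither depending on $n$, put
\[
\sigma_t(\bx,\bth)=\sigma\{r_{t-1}(\bx),r_{t-2}(\bx),\dots;\bth\},\qquad
\ell_t(\bx,\bth)=\frac{r_t^2(\bx)}{\sigma_t^2(\bx,\bth)}+\log\sigma_t^2(\bx,\bth).
\]
A tilde indicates that the returns dated $0$ or earlier are replaced by zero. Fix a risk level $\alpha\in(0,1)$. Let $\hat\bth_n(\bx)$ minimize $\sum_{t=1}^n\tilde\ell_t(\bx,\bth)$ over $\Theta$. Let $\hat\xi_n(\bx)$ be the order statistic of rank $\lceil n\alpha\rceil$ of the residuals $r_t(\bx)/\tilde\sigma_t\{\bx,\hat\bth_n(\bx)\}$.

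The model need not be correct. We define $\bth_0(\bx)$ as the minimizer of $Q(\bx,\bth)=E\ell_t(\bx,\bth)$, and $\xi_\alpha(\bx)$ as the $\alpha$-quantile of $r_t(\bx)/\sigma_t\{\bx,\bth_0(\bx)\}$. Write $\bvt=(\bth',\xi)'$, and let $\hat\bvt_n(\bx)$ and $\bvt_0(\bx)$ be the corresponding estimator and target. If $\ba_n$ is the composition held from date $n$ to date $n+1$, the VaR and its VHS estimator are
\[
\VaR_n=-\xi_\alpha(\ba_n)\,\sigma_{n+1}\{\ba_n,\bth_0(\ba_n)\},\qquad
\widehat\VaR_n=-\hat\xi_n(\ba_n)\,\tilde\sigma_{n+1}\{\ba_n,\hat\bth_n(\ba_n)\}.
\]
Under correct specification, $\VaR_n$ is the hybrid VaR of FZ. In general, for a deterministic composition, the loss exceeds it with unconditional probability $\alpha$.

\subsection{Compositions that depend on the sample}

We say that $\ba_n$ has \emph{memory} $k=k_n\in\{0,\dots,n\}$ if it is a measurable function of $\by_{n-k+1},\dots,\by_n$ with values in $\cX$. No continuity or stability is required of this function. Memory $0$ means a deterministic composition. A portfolio optimized on a window of $k$ days, or reset $k$ days ago and left untouched since, has memory $k$. Memory $n$ allows any use of the sample.

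The effect of the choice of $\ba_n$ will be measured by $G(0,m)=0$ and
\begin{equation}\label{G}
G(k,m)=\min\left\{k^{1/2}m^{1/4},\ k^{2/3}\log^{1/3}(e+mk^{-2/3})\right\},\qquad k\ge1.
\end{equation}
We have $G(k_*,m)\asymp\sqrt n$ and $\varepsilon^{2/3}G(k,m)\le G(\varepsilon k,m)\le C\varepsilon^{1/2}G(k,m)$ for $0<\varepsilon\le1$. Hence $G(k,m)=o(\sqrt n)$ is equivalent to \eqref{kstar}.

\section{Asymptotic properties of the VHS estimator}\label{s3}

Introduce the estimating function and its mean,
\[
\bz_t(\bx,\bvt)=\begin{pmatrix}\partial\ell_t(\bx,\bth)/\partial\bth\\ \ind\{r_t(\bx)\le\xi\sigma_t(\bx,\bth)\}-\alpha\end{pmatrix},\qquad \bZ(\bx,\bvt)=E\bz_t(\bx,\bvt).
\]
With $\bz_t(\bx)=\bz_t\{\bx,\bvt_0(\bx)\}$, let
\[
\bH(\bx)=\frac{\partial\bZ}{\partial\bvt'}\{\bx,\bvt_0(\bx)\},\qquad
\bS(\bx)=\sum_{h\in\mathbb Z}\mathrm{Cov}\{\bz_0(\bx),\bz_h(\bx)\},\qquad
\bSig(\bx)=(\bH^{-1}\bS\bH^{-1\prime})(\bx).
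\]
The proofs show that these matrices exist. The constants $K\ge1$, $\rho\in(0,1)$ and $p>6$ below do not depend on $n$. For a sequence $\br=(r_j)$, write $|\br|=\sum_j\rho^j|r_j|$. For a function $X_t$ of iid variables $\eta_t,\eta_{t-1},\dots$, let $X_t^{(h)}$ be obtained by replacing all the $\eta_s$ with $s\le t-h$ by independent copies.

\begin{itemize}
\item[\bf B1:] $\by_t=\bbeta f_t+\be_t$, where $f_t$ is real, $\max_i|\beta_i|\le K$, and $(f_t,\be_t)$ is a time-invariant function of iid variables $\eta_t,\eta_{t-1},\dots$ Each component $X_t$ of $(f_t,\be_t)$ satisfies $\|X_t\|_p\le K$ and $\|X_t-X_t^{(h)}\|_p\le K\rho^h$ for $h\ge1$.
\item[\bf B2:] Let $\cF_t$ be generated by $\{\eta_s,s\le t\}$, and $\cG_t$ by $\cF_{t-1}$ and $\be_t$. Given $\cG_t$, the variable $f_t$ has a density that is bounded by $K$ and $K$-Lipschitz.
\item[\bf B3:] $\sum_i|x_i|\le K$ and $\bx'\bbeta\ge1/K$ on $\cX$. Moreover $m=O(n^A)$, with $0<A<\min(p/6-1,\,p/12)$.
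\item[\bf B4:] For $|\br|,|\br^*|<\infty$ and $R=1+|\br|+|\br^*|$, we have $1/K\le\sigma(\br;\bth)\le K(1+|\br|)$ and
\[
|\sigma(\br;\bth)-\sigma(\br^*;\bth^*)|\le K\{|\br-\br^*|+(1+|\br|)\|\bth-\bth^*\|\}.
\]
The function $\sigma$ is twice continuously differentiable in $\bth$. For each $\varepsilon>0$ there is $K_\varepsilon$ such that every first or second order derivative $D$ of $\log\sigma$ in $\bth$ satisfies
\[
|D(\br;\bth)|\le K_\varepsilon(1+|\br|)^\varepsilon,\qquad |D(\br;\bth)-D(\br^*;\bth^*)|\le K_\varepsilon R^\varepsilon(|\br-\br^*|+\|\bth-\bth^*\|).
\]
\item[\bf B5:] For all $n$ and $\bx\in\cX$, the ball of radius $1/K$ around $\bth_0(\bx)$ lies in $\Theta$, $\|\bH^{-1}(\bx)\|\le K$ and $\|\bS^{-1}(\bx)\|\le K$. For each $\varepsilon>0$, the difference $Q(\bx,\bth)-Q\{\bx,\bth_0(\bx)\}$ is bounded away from zero over all $n$, $\bx\in\cX$ and $\|\bth-\bth_0(\bx)\|\ge\varepsilon$.
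\item[\bf B6:] The $\beta$-mixing coefficient of $(\by_t)$ at lag $\lceil\sqrt n\rceil$ tends to zero.
\end{itemize}

Assumption {\bf B1} is imposed asset by asset and leaves the cross-sectional dependence of $\be_t$ free. Assumption {\bf B2} asks for one common factor with a smooth conditional law. When $m$ is fixed and the weights sum to one, we may simply take $f_t=y_{1t}$ and $\bbeta=(1,\dots,1)'$. Assumption {\bf B3} covers all long-only portfolios if the loadings lie in $[1/K,K]$, and it permits $m\gg n$ if $p>12$. It excludes market-neutral portfolios. Assumption {\bf B5} is the usual identification condition for a pseudo-true value, made uniform in $\bx$. Assumption {\bf B6} only serves to separate $\ba_n$ from the earlier data. Finally, {\bf B4} concerns the fitted model alone and holds in the leading case.

\begin{lem}\label{garch}
Let $\sigma^2(\br;\bth)=\theta_1/(1-\theta_3)+\theta_2\sum_{j\ge1}\theta_3^{j-1}r_j^2$ be the GARCH(1,1) volatility, with $\Theta$ a compact convex subset of $(0,\infty)^2\times(0,1)$. Then {\bf B4} holds, for $K$ large enough, whenever $\max_\Theta\theta_3<\rho^2<1$.
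\end{lem}

Our main result is the following.

\begin{theo}\label{main}
Let {\bf B1}--{\bf B6} hold, and let $(\ba_n)$ be any sequence of compositions with memory $k=k_n$.
\begin{itemize}
\item[i)] Uniformly over all compositions,
\[
\sup_{\bx\in\cX}\|\hat\bth_n(\bx)-\bth_0(\bx)\|=O_P\Big(\frac{\log^{5/2}(2m)}{\sqrt n}\Big),\qquad
\sup_{\bx\in\cX}|\hat\xi_n(\bx)-\xi_\alpha(\bx)|=O_P\Big(\frac{G(n,m)}n\Big).
\]
\item[ii)] We have $\|\hat\bvt_n(\ba_n)-\bvt_0(\ba_n)\|=O_P\{n^{-1/2}+G(k,m)/n\}$.
\item[iii)] If $G(k,m)=o(\sqrt n)$, then
\begin{equation}\label{clt}
\sqrt n\,\bSig^{-1/2}(\ba_n)\{\hat\bvt_n(\ba_n)-\bvt_0(\ba_n)\}\tol\mathcal N(0,\boldsymbol I_{d+1}).
\end{equation}
The corresponding statement for $\hat\bth_n(\ba_n)$ alone holds as soon as $k\log^5(2m)=o(n)$.
\end{itemize}
\end{theo}

To see that $G$ is the right quantity, consider the model
\begin{equation}\label{gauss}
y_{1t}=f_t,\qquad y_{it}=f_t+e_{it}\ \ (2\le i\le m),\qquad \sigma(\br;\theta)=\theta\in[1/2,2],
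\end{equation}
where all the $f_t$ and $e_{it}$ are independent $\mathcal N(0,1)$ and $\cX$ is the set of long-only portfolios. It satisfies {\bf B1}--{\bf B6} for any polynomial growth of $m$. It is correctly specified, and $\VaR_n$ is the true conditional VaR.

\begin{theo}\label{sharp}
In Model \eqref{gauss}, let $m\ge3$ grow at most polynomially, and let $k\le n$ satisfy $\liminf G(k,m)/\sqrt n>0$. There exist long-only compositions $\ba_n$ with memory $k$ and a constant $c_0>0$ such that
\[
\widehat\VaR_n-\VaR_n=n^{-1/2}U_n-\Delta_n,\qquad U_n=O_P(1),\quad\Delta_n\ge0,\quad
\liminf_{n\to\infty}P\Big\{\Delta_n\ge\frac{c_0G(k,m)}n\Big\}>0.
\]
The last probability tends to one if $m\to\infty$. For these compositions, \eqref{clt} fails along every subsequence.
\end{theo}

\begin{rem}
By passing to subsequences, we see that in Model \eqref{gauss}, with $m\ge3$, the limit \eqref{clt} holds for all rules with memory $k$ \emph{if and only if} \eqref{kstar} holds. The condition reads $k=o(n)$ for bounded $m$, $k=o(n/\sqrt m)$ for $m\le\sqrt n$, and $k=o(n^{3/4}/\sqrt{\log n})$ for $m=n^a$ with $a>1/2$. The rate in ii) is also attained, and so is the second rate in i), by taking $k=n$. When $G(k,m)/\sqrt n\to\infty$, the error dominates the usual standard deviation and is an underestimation of risk.
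\end{rem}

\begin{rem}
The threshold comes from the quantile step, since the QML step only pays a power of $\log m$. If \eqref{kstar} fails but $\limsup k/n<1$, one can estimate on the dates up to $n_1=n-k-2\lceil\sqrt n\rceil$ only. The proof of Theorem \ref{main} then gives \eqref{clt} with $n_1$ in place of $n$. This is the sample splitting of Lunde (2019) and Beutner, Heinemann and Smeekes (2021). Condition \eqref{kstar} says exactly when splitting is unnecessary.
\end{rem}

The CI of FZ refers to a date that stays fixed as $n$ grows, and it requires a matrix whose consistent estimation they leave open. The group method of Ibragimov and M\"uller (2010) gives an interval for the next day with no such estimation. Fix $L\ge2$, and cut the sample into $L$ consecutive blocks whose lengths differ by at most one. Let $(\hat\bth^{(j)},\hat\xi^{(j)})$ be the estimator computed from the returns $r_t(\ba_n)$ of block $j$. Let $s_n^2$ be the sample variance, with divisor $L-1$, of the $L$ numbers $-\hat\xi^{(j)}\tilde\sigma_{n+1}(\ba_n,\hat\bth^{(j)})$.

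\begin{cor}\label{ci}
Under {\bf B1}--{\bf B6} and \eqref{kstar}, $\sqrt L(\widehat\VaR_n-\VaR_n)/s_n$ converges in law to the Student distribution with $L-1$ degrees of freedom. Hence, with $t_{L-1,1-\alpha_0/2}$ the Student quantile, the interval $\widehat\VaR_n\pm t_{L-1,1-\alpha_0/2}\,s_n/\sqrt L$ contains $\VaR_n$ with unconditional probability tending to $1-\alpha_0$.
\end{cor}

We finally return to the setting of FZ, in which the returns may have very heavy tails. We drop {\bf B1}--{\bf B6}, and allow arbitrary initial values and any compact $\Theta$. Fix one series $\epsilon_t=r_t(\bx)$, not depending on $n$, and omit $\bx$ from the notation. Let $u_t=\epsilon_t/\sigma_t(\bth_0)$, let $\cU_t$ be generated by $\{u_s,s\le t\}$, and put $\bD_t(\bth)=\partial\log\sigma_t(\bth)/\partial\bth$ and $\bD_t=\bD_t(\bth_0)$.
\begin{itemize}
\item[\bf C1:] $(\epsilon_t)$ is stationary, ergodic and adapted to $(\cU_t)$, with a moment of some positive order. We have $E(u_t^2\mid\cU_{t-1})=1$, and $\bth_0$ is interior to $\Theta$. Both $\sigma_t$ and $\tilde\sigma_t$ are twice continuously differentiable and bounded below by a positive constant, and $\sup_{\bth}|\sigma_t-\tilde\sigma_t|\le V\rho^t$ for a finite random $V$. Distinct values of $\bth$ do not give a.s.\ equal volatilities, and $\bJ=E\bD_t\bD_t'$ is nonsingular.
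\item[\bf C2:] The variables $u_t^2$, $\|(u_t^2-1)\bD_t\|$ and $Y_t=1+\sup\{\|\bD_t(\bth)\|+\|\partial\bD_t(\bth)/\partial\bth'\|\}$ are square integrable, the supremum being over a closed ball around $\bth_0$.
\item[\bf C3:] Given $\cU_{t-1}$, the variable $u_t$ has a density $\varphi_{t-1}$ that is continuous at $\xi_\alpha$. Its supremum over a fixed neighborhood of $\xi_\alpha$ is square integrable, and $\bar\varphi=E\varphi_{t-1}(\xi_\alpha)>0$.
\end{itemize}

\begin{theo}\label{fixed}
Under {\bf C1}--{\bf C3}, $\hat\bth_n\to\bth_0$ a.s.\ and, with $\bPsi=E\{\varphi_{t-1}(\xi_\alpha)\bD_t\}$,
\[
\sqrt n(\hat\bvt_n-\bvt_0)=-\begin{pmatrix}4\bJ&0\\ \xi_\alpha\bPsi'&\bar\varphi\end{pmatrix}^{-1}\frac1{\sqrt n}\sum_{t=1}^n\bz_t+o_P(1),\qquad
\bz_t=\begin{pmatrix}2(1-u_t^2)\bD_t\\ \ind\{u_t\le\xi_\alpha\}-\alpha\end{pmatrix}.
\]
If the strong mixing coefficients of $(u_t)$ are summable, the right-hand side has a centered normal limit.
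\end{theo}

\begin{rem}
Assumptions A1--A7 of FZ imply those of Theorem \ref{fixed}, given that $\bth_0$ is interior and the solution is nonanticipative, both of which their proof uses. The finite-memory approximation in A3, the derivative bounds in A6, the moment of the volatility ratio in A7 and the Lipschitz condition on the density are no longer needed. Their mixing rate is reduced to summability, and the expansion itself needs no mixing. The limiting variance of $\hat\bth_n$ is $\frac14\bJ^{-1}E\{(u_t^2-1)^2\bD_t\bD_t'\}\bJ^{-1}$. The factor $1/4$ is missing from the statement in the arXiv version of FZ, although it is implied by their proof.
\end{rem}

\section{Illustrations}\label{s4}

\begin{exa}[A GARCH factor]
Let $y_{it}=f_t+e_{it}$, where $f_t$ is a Gaussian GARCH(1,1) process with a finite moment of order $p$ and a parameter interior to $\Theta$. Let the $e_{it}$ be iid, centered and independent of $(f_t)$, with a finite moment of order $p$. Fit a GARCH(1,1) model, which is in general misspecified for the virtual returns. Let $\cX$ consist of the long-only portfolios whose weights are at most $\delta$, with $1/\delta\le m=O(n^A)$ and $A$ as in {\bf B3}.

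Assumption {\bf B1} follows by iterating the GARCH recursion, and {\bf B2} holds because the volatility of $f_t$ is bounded below. Assumption {\bf B6} follows from the geometric $\beta$-mixing of $(f_t)$ (Carrasco and Chen (2002)), since adding independent noise does not increase the coefficients. Moreover $\|\bx'\be_t\|_p\le C\delta^{1/2}$. By the Lipschitz and dependence bounds of the Appendix, $Q$, $\bZ$, $\partial\bZ/\partial\bvt'$ and $\bS$ therefore approach their values for the correctly specified series $(f_t)$ as $\delta\to0$, uniformly in $m$ and $\bx$. Thus {\bf B5} holds for a small fixed $\delta$, and Theorem \ref{main} applies.
\end{exa}

\begin{exa}[A crystallized portfolio]
Normality can fail without any deliberate optimization. Take two independent assets with iid $\mathcal N(0,1)$ log-returns, bought in equal amounts at date $0$ and then held, and fit a constant volatility. The weights in $\ba_n$ are proportional to $\exp(\sum_{t\le n}y_{it})$, so the memory is $n$. Up to $o_P(n^{-2})$, the portfolio is invested in the asset with the larger cumulated return.

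Let $\phi$ and $z_\alpha$ be the standard normal density and quantile. The influence function $(\alpha-\ind\{y\le z_\alpha\})/\phi(z_\alpha)$ of a sample quantile has variance $v=\alpha(1-\alpha)/\phi^2(z_\alpha)$, and its covariance with $y$ is one. Hence, with independent standard normal $N_1,N_2,N_3$,
\[
\sqrt n(\widehat\VaR_n-\VaR_n)\tol-\max(N_1,N_2)+(v-1)^{1/2}N_3.
\]
This limit is not normal, and its mean is $-1/\sqrt\pi$. If the weights are instead reset every $k=o(n)$ days, Theorem \ref{main} restores the centered normal limit.
\end{exa}

\section{Conclusion}\label{s5}

The normal approximation for VHS survives misspecification, a large cross-section and an arbitrary portfolio rule, provided the memory of the rule satisfies \eqref{kstar}. Beyond this threshold, risk can be understated by an amount of order $G(k,m)/n$. Sharpness is established for the class {\bf B1}--{\bf B6}, through one of its members. We do not claim that the bound is attained in every model of the class, or that the moment condition in {\bf B3} is optimal.

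\appendix
\section{Proofs}

The constants $C,c>0$ and $\lambda\in(0,1)$ may change from line to line, and never depend on $n$, $k$ or $\bx$. Estimators are taken jointly measurable in the data and $\bx$, and outer probability is understood for suprema if necessary. Write $E_t=E(\cdot\mid\cF_t)$ and $\cP_t=E_t-E_{t-1}$. Since $X_t^{(h)}$ has the law of $X_t$ and is independent of $\cF_{t-h}$,
\begin{equation}\label{couple}
E_{t-h}X_t-EX_t=E_{t-h}(X_t-X_t^{(h)}).
\end{equation}
Fix $\kappa>3$ so close to $3$ that $q=p/(2\kappa)$ satisfies $A<\min(q-1,q/2)$.

The function $\ell=r_0^2/\sigma^2+2\log\sigma$ and its first two derivatives in $\bth$ are affine in $r_0^2/\sigma^2$. Their coefficients are polynomials in $\log\sigma$ and its derivatives. View any of them as a function $g$ of $\br=(r_0,r_1,\dots)$ and $\bth$. By {\bf B4}, with $R=1+|\br|+|\br^*|$,
\begin{equation}\label{lip}
|g(\br;\bth)|\le C(1+|\br|)^{\kappa-1},\qquad
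|g(\br;\bth)-g(\br^*;\bth^*)|\le CR^{\kappa-1}(|\br-\br^*|+\|\bth-\bth^*\|).
\end{equation}

\subsection{Proof of Lemma \ref{garch}}

Write $\sigma^2=\sum_{j\ge0}w_j(\bth)r_j^2$, where in this proof $r_0=1$. With $\rho_0^2=\max_\Theta\theta_3$ we have $w_j\le C\rho_0^{2j}$. The derivatives of $w_j$ of order at most three are bounded by $C(1+j)^3w_j$. Since $\sigma$ is the Euclidean norm of $(w_j^{1/2}r_j)_j$, the bounds on $\sigma$ follow from the triangle inequality.

The numbers $v_j=w_jr_j^2/\sigma^2$ are at most one, and at most $C(\rho_0/\rho)^{2j}(1+|\br|)^2$. Let $T$ be a derivative of $\sigma^2$ in $\bth$ of order at most three, divided by $\sigma^2$. For $\varepsilon\in(0,1)$,
\[
|T|\le C\sum_j(1+j)^3v_j^{\varepsilon/2}\le C_\varepsilon(1+|\br|)^\varepsilon,\qquad
\Big|\frac{\partial T}{\partial r_j}\Big|\le C\{(1+j)^3+|T|\}\frac{w_j^{1/2}}\sigma\le C_\varepsilon\rho^j(1+|\br|)^\varepsilon.
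\]
The derivatives of $\log\sigma$ up to order three are polynomials in such ratios. Integration along segments completes the proof. \qed

\subsection{Proof of Theorem \ref{main}}

The $\xi_\alpha(\bx)$ are bounded, by Markov's inequality. Let $\Xi$ be a compact interval containing all the $\xi_\alpha(\bx)\pm1$, and put $\bnu_k(\bx,\bvt)=\sum_{t=1}^k\{\bz_t(\bx,\bvt)-\bZ(\bx,\bvt)\}$. We start with the maximal inequality on which the theorem rests. By stationarity, it applies to any $k$ consecutive dates.

\begin{lem}\label{max}
Under {\bf B1}--{\bf B4}, for any $k=k_n\le n$:
\begin{itemize}
\item[a)] $\sup\|\bnu_k\|=O_P\{G(k,m)\}+o_P(\sqrt n)$, the supremum being over $\cX\times\Theta\times\Xi$.
\item[b)] For the first $d$ components of $\bnu_k$, and for $\sum_{t\le k}(\ell_t-Q)$, the same holds with $\sqrt k\log^{5/2}(2m)$ in place of $G(k,m)$.
\item[c)] For deterministic $(\bx_n,\bvt_n)\in\cX\times\Theta\times\Xi$ and $\delta_n\to0$,
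\[
\sup_{\|\bvt-\bvt_n\|\le\delta_n}\|\bnu_k(\bx_n,\bvt)-\bnu_k(\bx_n,\bvt_n)\|=o_P(\sqrt n).
\]
\end{itemize}
\end{lem}

\noindent{\bf Proof.} \emph{Step 1: reduction to the simplex.} Every $\bx\in\cX$ is a convex combination of the $2m$ assets $\pm Ky_{it}$, and $G(k,2m)\le2G(k,m)$. After enlarging $K$ and renaming $2m$ as $m$, it suffices to let $\bx$ range over the whole simplex. For $w=(\bx,\bth,\xi)$, put
\[
c_t(w)=\frac{\xi\sigma_t(\bx,\bth)-\bx'\be_t}{\max(\bx'\bbeta,1/K)},\qquad I_t(w)=\ind\{f_t\le c_t(w)\},\qquad\bar I_t(w)=F_t\{c_t(w)\},
\]
where $F_t$ is the distribution function of $f_t$ given $\cG_t$. On admissible compositions, $I_t-\alpha$ is the last component of $\bz_t$. From now on, $g_t(w)$ denotes $\ell_t$, a component of $\partial\ell_t/\partial\bth$, or $\bar I_t$. We must control the centered sums of $g_t$ and the martingale $M(w)=\sum_{t\le k}\{I_t(w)-\bar I_t(w)\}$.

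Define
\[
B_{it}=1+|e_{it}|+\sum_{l\ge1}\rho^{l/2}|y_{i,t-l}|,\qquad\bar B_{it}=B_{it}+|f_t|,\qquad B_t^2(\bx)=\sum_ix_iB_{it}^2.
\]
Note that $B_{it}$ and $c_t(w)$ are $\cG_t$-measurable. For $1\le s<p$, Assumption {\bf B1}, \eqref{couple} and H\"older's inequality give $\|\cP_{t-h}\bar B_{it}^s\|_{p/s}\le C\lambda^h$. Apply Burkholder's inequality to each martingale $\sum_t\cP_{t-h}\bar B_{it}^s$, sum over $h\ge l$, and bound the maximum over $i$ in $L^{p/s}$. We obtain, uniformly in $l\ge0$,
\begin{equation}\label{mom}
E\max_i\sum_{t=1}^kE_{t-l}\bar B_{it}^s\le C\{k+m^{s/p}k^{\max(1/2,s/p)}\}.
\end{equation}

\emph{Step 2: random nets.} For $j\ge0$, let $\pi_j\bx$ be the average of $4^j$ vertices of the simplex, drawn independently with probabilities $x_i$. Let $\pi_j\bvt$ be a nearest point in a $2^{-j}$-net of $\Theta\times\Xi$ with at most $C2^{j(d+1)}$ points. The draws are independent of the data, and $\EE$ denotes expectation over them. The point $\pi_jw=(\pi_j\bx,\pi_j\bvt)$ lies in a finite deterministic set $\cW_j$. As $\pi_j\bx$ takes at most $\binom{m+4^j}{m}$ values,
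\[
\log|\cW_j|\le C\cH_j,\qquad\cH_j=\min(m,4^j)\log\{e+\max(m4^{-j},4^j/m)\}.
\]
We have $\cH_j\le\cH_{j+1}\le4\cH_j$ and $\cH_j\le C4^j\log(e+m4^{-j})$.

For $s\ge2$ and any vector $\boldsymbol v$, the Marcinkiewicz--Zygmund inequality gives
\[
\EE|(\pi_j\bx-\bx)'\boldsymbol v|^s\le C2^{-js}\sum_ix_i|v_i|^s.
\]
Apply this to $\bbeta$, to $\be_t$ and to each $\by_{t-l}$, and use $|y_{i,t-l}|\le\rho^{-l/2}B_{it}$ for $l\ge1$. Minkowski's inequality, together with {\bf B4}, \eqref{lip} and H\"older's inequality, yields
\begin{align}
\EE|c_t(\pi_jw)-c_t(w)|^2&\le C_04^{-j}B_t^2(\bx),\label{n1}\\
\EE|g_t(\pi_jw)-g_t(w)|^2&\le C4^{-j}\sum_ix_i\bar B_{it}^{2\kappa},\label{n2}
\end{align}
for some $C_0\ge1$. The bound \eqref{n2} with $j=0$ also holds for $\EE g_t^2(\pi_0w)$. We adopt the convention that all functions vanish at $\pi_{-1}w$.

\emph{Step 3: dependence.} We claim that
\begin{equation}\label{decay}
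\Big\|\sup_w|E_{t-h}g_t(w)-Eg_t(w)|\Big\|_2\le Cm\lambda^h,\qquad h\ge0.
\end{equation}
For $\ell_t$ and its derivatives this follows from \eqref{couple}, \eqref{lip} and H\"older's inequality, because $2\kappa<p$. For $\bar I_t$, let $U=|f_t-f_t^{(h)}|+\sup_w|c_t(w)-c_t^{(h)}(w)|$. By {\bf B1} and {\bf B4}, $\|U\|_p\le Cm^{1/p}\lambda^h$. For any $\delta>0$,
\begin{equation}\label{indic}
|I_t(w)-I_t^{(h)}(w)|\le\ind\{|f_t-c_t(w)|\le\delta\}+U/\delta.
\end{equation}
For $h\ge1$ we have $E_{t-h}\bar I_t=E_{t-h}I_t$. Hence $|E_{t-h}\bar I_t(w)-E\bar I_t(w)|\le2K\delta+E_{t-h}U/\delta$, by {\bf B2} and \eqref{couple}. This holds simultaneously for all $w$, by continuity. Taking $\delta=\lambda^{h/2}$ and renaming $\lambda$ proves \eqref{decay}.

\emph{Step 4: an exponential bound.} Consider a finite family, indexed by $v\in\mathcal V$, of martingale differences $d_t(v)$ with conditional variances $s_t^2(v)$. For $\tau>0$,
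\begin{equation}\label{exp}
E\max_v\Big[\Big|\sum_td_t(v)\Big|-\tau\sum_t\{d_t^2(v)+s_t^2(v)\}\Big]^+\le\frac{\log(2|\mathcal V|+1)}\tau.
\end{equation}
If $|d_t|\le2$ and $\tau\le1/2$, the terms $d_t^2(v)$ can be omitted. These are versions of the inequalities of Bercu and Touati (2008) and Freedman (1975). Indeed, $e^{z-z^2}\le1+z+z^2$ for all real $z$, so that $\exp\{\pm\tau\sum d_t-\tau^2\sum(d_t^2+s_t^2)\}$ has mean at most one. Jensen's inequality then gives \eqref{exp}. In the bounded case, use $e^z\le1+z+z^2$ for $|z|\le1$ instead.

\emph{Step 5: the smooth terms.} By \eqref{decay} and \eqref{n2}, with $M_h(w)=\sum_{t\le k}\cP_{t-h}g_t(w)$,
\[
\sum_{t\le k}\{g_t(w)-Eg_t(w)\}=\sum_{h\ge0}M_h(w)=\sum_{h\ge0}\sum_{j\ge0}\EE\{M_h(\pi_jw)-M_h(\pi_{j-1}w)\}.
\]
For $(v,v')\in\cW_j\times\cW_{j-1}$, let $V_h(v,v')$ be the sum $\sum_t(d_t^2+s_t^2)$ associated with the martingale $M_h(v)-M_h(v')$. Put $k^\circ=k+m^{1/q}k^{\max(1/2,1/q)}$. Then
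\[
E\sup_w\EE V_h(\pi_jw,\pi_{j-1}w)\le Ck^\circ\min(4^{-j},m^2\lambda^{2h}).
\]
The first bound follows from the conditional Jensen inequality, \eqref{n2} and \eqref{mom} with $s=2\kappa$. The second follows from \eqref{decay}.

Apply \eqref{exp} to all pairs $(v,v')$, average over the draws, and optimize $\tau$. The expected supremum of the term indexed by $(h,j)$ is at most $C(k^\circ\cH_j)^{1/2}\min(2^{-j},m\lambda^h)$. Summing over $h$ and then over $j$ gives
\begin{equation}\label{smooth}
E\sup_w\Big|\sum_{t\le k}(g_t-Eg_t)\Big|\le C\sqrt{k^\circ}\sum_{j\ge0}2^{-j}\cH_j^{1/2}(1+j+\log m)\le C\sqrt{k^\circ}\log^{5/2}(2m).
\end{equation}
By the choice of $\kappa$, $k^\circ\le k+Cn^{1-c}$. This proves b). Considering separately $k\ge\sqrt n$ and $k<\sqrt n$, we also see that $\sqrt k\log^{5/2}(2m)\le CG(k,m)+o(\sqrt n)$.

\emph{Step 6: chaining the indicators.} If $k\le\sqrt n/\log n$, then $|M|\le k=o(\sqrt n)$. Assume therefore that $k>\sqrt n/\log n$. Let $T=\max_i\sum_{t\le k}B_{it}^2$, which bounds $\sum_tB_t(\bx)$ for all $\bx$. Since $m^{2/p}\le Cn^{1/6}$, inequality \eqref{mom} gives $ET\le Ck$. Let $j_*$ be the largest $j$ such that $\cH_j\le k2^{-j}$.

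The increments of $M(v)-M(v')$ are bounded by $2$. Given $\cG_t$, they have mean zero and variance at most $K|c_t(v)-c_t(v')|$. For $j\le j_*$, use \eqref{n1} and the bounded form of \eqref{exp} with $\tau=\frac12(2^j\cH_j/k)^{1/2}$:
\begin{equation}\label{links}
E\sup_w|\EE\{M(\pi_jw)-M(\pi_{j-1}w)\}|\le C(\cH_j/\tau+\tau k2^{-j})\le C(k2^{-j}\cH_j)^{1/2}.
\end{equation}

It remains to compare $M(w)$ with $\EE M(\pi w)$, where $\pi=\pi_{j_*}$. Put
\[
\zeta_t(w)=2^{j_*}|f_t-c_t(w)|/B_t(\bx),\qquad\chi_t(w)=\min\{1,\zeta_t^{-2}(w)\}.
\]
If $I_t(\pi w)\ne I_t(w)$, then $|c_t(\pi w)-c_t(w)|\ge|f_t-c_t(w)|$. Thus \eqref{n1} and Chebyshev's inequality give
\begin{equation}\label{rest}
|M(w)-\EE M(\pi w)|\le C_0\sum_t\chi_t(w)+C2^{-j_*}T.
\end{equation}
Let $\Omega_n$ be the event that $B_{it}^2\le4^{j_*}/16$ for all $i$ and all $t\le k$. The maximality of $j_*$ gives $4^{j_*}\ge c(k/\log n)^{2/3}$, whereas $\max_{i,t}B_{it}^2=O_P\{(mk)^{2/p}\}$. Since $m=O(n^{p/6-1})$ and $k>\sqrt n/\log n$, we have $P(\Omega_n)\to1$.

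On $\Omega_n$, the variable $B_t^2(\pi\bx)$ has $\EE$-mean $B_t^2(\bx)$ and variance at most $4^{-j_*}\sum_ix_iB_{it}^4\le B_t^4(\bx)/16$. By Chebyshev's inequality, each of the events
\[
B_t^2(\pi\bx)\ge B_t^2(\bx)/2,\qquad|c_t(\pi w)-c_t(w)|\le2C_0^{1/2}2^{-j_*}B_t(\bx)
\]
has probability at least $3/4$ over the draws. When both occur, $\zeta_t(\pi w)\le\sqrt2\{\zeta_t(w)+2C_0^{1/2}\}$, so that $\chi_t(\pi w)\ge c\chi_t(w)$. Hence $\chi_t(w)\le C\,\EE\chi_t(\pi w)$, and on $\Omega_n$
\[
\sup_w\sum_t\chi_t(w)\le C\max_{v\in\cW_{j_*}}\sum_t\chi_t(v).
\]
By {\bf B2}, $\sum_tE\{\chi_t(v)\mid\cG_t\}\le4K2^{-j_*}T$. Since $0\le\chi_t\le1$, the same bound holds for the sum of the conditional variances. The bounded form of \eqref{exp}, with $\tau=1/2$, shows that the last maximum has mean at most $C(k2^{-j_*}+\cH_{j_*})$. Moreover $\cH_{j_*}\le k2^{-j_*}\le8\cH_{j_*}$. So the supremum of \eqref{rest} is of the same order as \eqref{links} at $j=j_*$, and
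\[
\sup_w|M(w)|=O_P\Big\{\sum_{j\le j_*}(k2^{-j}\cH_j)^{1/2}\Big\}.
\]

We bound this sum in two ways. First, its terms decrease geometrically on both sides of $4^j=m$, so it is at most $Ck^{1/2}m^{1/4}$. Second, let $\Lambda=\log(e+mk^{-2/3})$ and $b=(k/\Lambda)^{1/3}$. The terms with $2^j>b$ are at most $k2^{-j}$, and sum to at most $2k/b$. For $2^j\le b$ we have $\log(e+m4^{-j})\le2\Lambda+2\log(b/2^j)$, so these terms sum to at most $C(kb\Lambda)^{1/2}$. Both quantities are of order $k^{2/3}\Lambda^{1/3}$. This proves a).

\emph{Step 7: local increments.} Treat the portfolio $\bx_n$ as a single asset. Assumptions {\bf B1}--{\bf B4} then hold with $m=1$ and a larger $K$, and $\cH_j\le C(1+j)$. Restrict $\bvt$ to the ball of radius $\delta_n$ around $\bvt_n$, and choose $\pi_j\bvt=\bvt_n$ as long as $2^{-j}\ge\delta_n$. In Steps 5 and 6, level $0$ then gives the value at $\bvt_n$, and the levels $1\le j\le j_n=\lfloor\log_2(1/\delta_n)\rfloor$ vanish. The remaining levels in \eqref{smooth} and \eqref{links} contribute at most $C\sqrt n\sum_{j>j_n}2^{-j/2}(1+j)^{3/2}=o(\sqrt n)$. The supremum of \eqref{rest} is $O_P(\cH_{j_*})=O_P(\log n)$. This proves c). \qed

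\begin{lem}\label{cltlem}
Let {\bf B1}--{\bf B5} hold and let $\bx_n\in\cX$ be deterministic. Then $\|\sum_{t\le k}\bz_t(\bx_n)\|_2\le C\sqrt k$. The sums of $\bS^{-1/2}(\bx_n)\bz_t(\bx_n)$ over $L$ disjoint blocks of lengths equivalent to $n/L$, divided by $\sqrt{n/L}$, converge jointly to independent standard normal vectors.
\end{lem}

\noindent{\bf Proof.} The vector $\bz_t=\bz_t(\bx_n)$ is centered, because $\bth_0(\bx_n)$ is interior and the standardized return has a continuous law. By \eqref{lip}, it has bounded moments of some order larger than two. By \eqref{lip} and \eqref{indic}, applied to the single asset $\bx_n$, we have $\|\bz_t-\bz_t^{(h)}\|_2\le C\lambda^h$. Thus $\|\cP_{t-h}\bz_t\|_2\le C\lambda^h$, which gives the first claim and the uniform convergence of the series $\bS$.

Let $\bz_{t,b}=E(\bz_t\mid\eta_t,\dots,\eta_{t-b+1})$. Then $\|\cP_{t-h}(\bz_t-\bz_{t,b})\|_2\le C\lambda^{\max(h,b)}$. Replacing $\bz_t$ by $\bz_{t,b}$ therefore changes the normalized sums by at most $C(1+b)\lambda^b$ in $L^2$. For fixed $b$, the central limit theorem for $b$-dependent arrays applies along every subsequence on which the covariances converge, with independent limits for disjoint blocks. Letting $b\to\infty$ gives the result. \qed

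\medskip
We can now prove Theorem \ref{main}.

\emph{Smoothness of $\bZ$.} The last component of $\bZ$ is $EF_t\{c_t(w)\}-\alpha$. By {\bf B4}, the first two derivatives of $c_t$ in $\bvt$ are dominated by variables with bounded second moments. Together with {\bf B2} and \eqref{lip}, this shows that $\partial\bZ/\partial\bvt'$ is bounded and Lipschitz in $\bvt$, uniformly in $n$ and $\bx$. Hence
\begin{equation}\label{taylor}
\|\bZ(\bx,\bvt)-\bH(\bx)\{\bvt-\bvt_0(\bx)\}\|\le C\|\bvt-\bvt_0(\bx)\|^2.
\end{equation}
The first $d$ components of $\bZ$ do not involve $\xi$. So $\bH$ is block lower triangular, and its last diagonal entry is at least $1/K$ by {\bf B5}.

\emph{Initial values.} At date $t$, they change the sequence of virtual returns by at most $\rho^tV_0$ in the norm $|\cdot|$, where $V_0=K\sum_{l\ge0}\rho^l\max_i|y_{i,-l}|$ and $\|V_0\|_p\le Cm^{1/p}$. By \eqref{lip}, the supremum of their effect on $\sum_t\ell_t$ and on its gradient has mean at most $Cm^{\kappa/p}=o(\sqrt n)$. Also, with probability tending to one, $\sup|\tilde\sigma_t/\sigma_t-1|\le n^{-2}$ for all $t\ge\log^2n$. For these dates and all $\xi\in\Xi$,
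\begin{equation}\label{sandwich}
\ind\{r_t\le(\xi-n^{-1})\sigma_t\}\le\ind\{r_t<\xi\tilde\sigma_t\}\le\ind\{r_t\le\xi\tilde\sigma_t\}\le\ind\{r_t\le(\xi+n^{-1})\sigma_t\}.
\end{equation}

\emph{Proof of i).} Lemma \ref{max} b) and {\bf B5} give $\sup_{\bx}\|\hat\bth_n-\bth_0\|=o_P(1)$. Fix a small $\varepsilon>0$. By \eqref{taylor}, \eqref{sandwich} and Lemma \ref{max} a), with probability tending to one and for all $\bx$, the residual distribution function is below $\alpha$ at $\xi_\alpha-\varepsilon$ and above $\alpha$ at $\xi_\alpha+\varepsilon$. Thus $\hat\xi_n$ is uniformly consistent as well.

Let $\hat\bvt_n^\pm=(\hat\bth_n',\hat\xi_n\pm n^{-1})'$. Fewer than $n\alpha$ residuals are strictly below $\hat\xi_n$, and at least $n\alpha$ are at or below it, whatever the ties. Combine this with \eqref{sandwich} and the first-order condition for $\hat\bth_n$. We obtain, componentwise and uniformly in $\bx$,
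\begin{equation}\label{eqs}
-n^{-1}\bnu_n(\bx,\hat\bvt_n^+)-o_P(n^{-1/2})\le\bZ(\bx,\hat\bvt_n)\le-n^{-1}\bnu_n(\bx,\hat\bvt_n^-)+o_P(n^{-1/2}).
\end{equation}
By \eqref{taylor} and consistency, $\|\hat\bvt_n-\bvt_0\|\le2K\|\bZ(\bx,\hat\bvt_n)\|$ for all $\bx$, with probability tending to one. The same holds for the first $d$ components. Lemma \ref{max} with $k=n$ now gives i). In particular, at $\hat\bvt_n$ the right-hand side of \eqref{taylor} is uniformly $O_P(n^{-2/3}\log^{2/3}n)=o_P(n^{-1/2})$.

\emph{Proof of ii) and iii).} Let $h_n=\lceil\sqrt n\rceil$ and $n_1=\max(n-k-2h_n,0)$. Split $\bnu_n(\ba_n,\hat\bvt_n^\pm)$ into the first $n_1$ dates, the last $k$ dates, and at most $2h_n$ dates in between. Since $G(2h_n,m)=o(\sqrt n)$, Lemma \ref{max} a) shows that the last two parts are $O_P\{G(k,m)\}+o_P(\sqrt n)$.

If $n_1>0$, put $Y^-=(\by_t)_{t\le n_1}$ and $Y^+=(\by_t)_{n-k-h_n<t\le n}$. The process $\bnu_{n_1}$ is a function of $Y^-$, and $\ba_n$ is a function of $Y^+$. By {\bf B6}, the law of $(Y^-,Y^+)$ is within $o(1)$, in total variation, of the product of its marginals. Lemmas \ref{max} c) and \ref{cltlem} hold along every deterministic sequence $(\bx_n)$, hence uniformly in the composition. By conditioning on $Y^+$ they hold for $\bx_n=\ba_n$ under the product law, and therefore under the true law.

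Apply Lemma \ref{max} c) with $\bvt_n=\bvt_0(\ba_n)$ and $\delta_n=n^{-1/4}$. In view of i), the first part equals $\sum_{t\le n_1}\bz_t(\ba_n)+o_P(\sqrt n)$ for both signs. Then \eqref{taylor} and \eqref{eqs} give
\begin{equation}\label{bahadur}
\hat\bvt_n(\ba_n)-\bvt_0(\ba_n)=-\bH^{-1}(\ba_n)\frac1n\sum_{t\le n_1}\bz_t(\ba_n)+O_P\Big\{\frac{G(k,m)}n\Big\}+o_P(n^{-1/2}).
\end{equation}
The sum is $O_P(\sqrt n)$, which proves ii). If $G(k,m)=o(\sqrt n)$, then $k\le G^2(k,m)=o(n)$ and $n_1/n\to1$. The eigenvalues of $\bSig$ are bounded away from zero and infinity, so \eqref{clt} follows from Lemma \ref{cltlem} with $L=1$. Since $\bH$ is block triangular, Lemma \ref{max} b) allows us to replace $G(k,m)$ by $\sqrt k\log^{5/2}(2m)$ in the first $d$ rows of \eqref{bahadur}. This proves the last claim. \qed

\subsection{Proof of Theorem \ref{sharp}}

Write $G=G(k,m)$. Since $c\sqrt n\le G\le Ck^{2/3}\log^{1/3}n$, we have $G=o(n)$, and $G\le k$ for large $n$.

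\emph{The number of assets held.} Let $M=m-1$, $N=\min\{\lfloor M/2\rfloor,\lceil(k/G)^2\rceil\}$ and $\gamma=N^{-1/2}$. We claim that
\begin{equation}\label{choice}
\gamma\ge G/(2k),\qquad N\le2k^{2/3},\qquad k\sqrt N\log(M/N)\ge cG^2.
\end{equation}
The first inequality is immediate. For the second, either $m\le k^{2/3}$, or $m>k^{2/3}$ and then $G\ge k^{2/3}$. If $N=\lfloor M/2\rfloor$, the third follows from $G^2\le k\sqrt m$. Otherwise $m\ge(k/G)^2\ge k/\sqrt m$, so that $m\ge k^{2/3}$. Since $M/N\ge\max\{2,m/(4k^{2/3})\}$, we then have
\[
\log(M/N)\ge c\log(e+mk^{-2/3})\ge cG^3/k^2.
\]
Together with $\sqrt N\ge k/G$, this proves \eqref{choice}.

\emph{The rule.} Form $N$ disjoint groups of $\lfloor M/N\rfloor\ge2$ assets among the assets $2,\dots,m$. Let $q_0=z_\alpha(1+\gamma^2)^{1/2}$, where $z_\alpha$ is the standard normal quantile, and put
\[
T=\{n-k<t\le n:|f_t-q_0|\le\gamma\},\qquad\zeta_i=|T|^{-1/2}\sum_{t\in T}e_{it}.
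\]
The composition $\ba_n$ gives weight $1/N$ to the asset with the largest $\zeta_i$ in each group. In words, it buys the assets that did best on the days when the market was close to its VaR. Let $\bx^0$ give weight $1/N$ to the first asset of each group, and set $\ba_n=\bx^0$ if $T$ is empty. The rule has memory $k$, because $f_t=y_{1t}$ and $e_{it}=y_{it}-y_{1t}$. Both compositions have the same $\bvt_0$ and $\bSig$, and $\VaR_n=-q_0$. Since $k\gamma\to\infty$ and the normal density is less than $1/2$, we have $1\le|T|\le k\gamma$ with probability tending to one.

Let $\bar\zeta\ge0$ be the average, over the groups, of the largest $\zeta_i$ minus the first one. Put $\delta=\bar\zeta/|T|^{1/2}$, with $\delta=0$ if $T$ is empty. Given $(f_t)$, the vector $(e_{it})_{t\le n}$ is the sum of $\zeta_i|T|^{-1/2}\ind\{t\in T\}$ and a residual. The residuals are iid over $i$ and independent of all the $\zeta_i$. Replacing the first asset's residual by that of the selected asset thus leaves the law unchanged. It follows that
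\[
r_t(\ba_n)=r_t^0+\delta\,\ind\{t\in T\},
\]
where $(f_t,r_t^0)_{t\le n}$ has the law of $(f_t,r_t(\bx^0))_{t\le n}$. In particular, $r_t^0=f_t+\gamma g_t$ with iid standard normal $g_t$, independent of $(f_t)$.

Let $\hat q$ and $\hat q^0$ be the order statistics of rank $\lceil n\alpha\rceil$ of $r_t(\ba_n)$ and of $r_t^0$. Then $\widehat\VaR_n=-\hat q$. The announced decomposition holds with $U_n=-\sqrt n(\hat q^0-q_0)=O_P(1)$ and $\Delta_n=\hat q-\hat q^0\ge0$.

\emph{The size of the shift.} The maximum of $b\ge2$ independent standard normal variables has mean at least $c\sqrt{\log b}$ and variance at most one. Given a nonempty $T$, the variable $\bar\zeta$ is therefore nonnegative, with mean at least $c\sqrt{\log(M/N)}$ and variance at most $4/N$. By the Paley--Zygmund inequality, it exceeds half its mean with probability bounded away from zero. By Chebyshev's inequality this probability tends to one if $m\to\infty$, because then $N\log(M/N)\to\infty$. In view of \eqref{choice}, there is $c_1\in(0,1/2)$ such that the event
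\[
\mathcal A_n=\{\delta\ge\delta_0\},\qquad\delta_0=c_1G/k\le\gamma,
\]
satisfies $\liminf P(\mathcal A_n)>0$, and $P(\mathcal A_n)\to1$ if $m\to\infty$.

\emph{The effect on the quantile.} Cut the real line into half-open cells of length $\delta_0/2$. For a cell $I\subset[q_0-2\gamma,q_0+\gamma]$,
\[
P(|f_t-q_0|\le\gamma,\ f_t+\gamma g_t\in I)\ge c\gamma\cdot\delta_0/\gamma=c\delta_0.
\]
There are $O(n)$ such cells, and $k\delta_0\ge c\sqrt n$. By Chernoff's bound, with probability tending to one each of them contains $r_t^0$ for at least $c_2G$ dates $t\in T$. Every interval $(z-\delta_0,z]$ with $|z-q_0|\le\gamma$ contains one of these cells. Hence on $\mathcal A_n$, outside an event of vanishing probability, all such $z$ satisfy
\[
\#\{t:r_t(\ba_n)\le z\}\le\#\{t:r_t^0\le z\}-c_2G.
\]
Take $z=\hat q^0+c_0G/n$ with $c_0=\min(c_2,1/4)$. By \eqref{choice}, $n^{-1/2}=o(\gamma)$ and $c_0G/n\le\gamma/2$. So $|z-q_0|\le\gamma$ with probability tending to one. The density of $r_t^0$ is less than $1/2$, and $G/n\to0$. The asymptotic equicontinuity of the empirical process of an iid sample therefore gives
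\[
\#\{t:r_t^0\le z\}\le n\alpha+c_0G/2+o_P(\sqrt n).
\]
Since $G\ge c\sqrt n$, fewer than $n\alpha$ of the $r_t(\ba_n)$ are at or below $z$. Thus $\Delta_n\ge c_0G/n$ on $\mathcal A_n$, outside an event of vanishing probability.

\emph{Failure of \eqref{clt}.} Suppose that \eqref{clt} holds along a subsequence, on which we may assume that $\gamma$ converges. It also holds for the deterministic composition $\bx^0$, by Theorem \ref{main}. By the delta method, $X_n=\sqrt n(\hat q-q_0)$ and $X_n^0=\sqrt n(\hat q^0-q_0)$ then have the same limit law. The nonnegative variable $\arctan X_n-\arctan X_n^0$ has mean tending to zero. By tightness, $\sqrt n\Delta_n=X_n-X_n^0\to0$ in probability, which contradicts the lower bound on $\Delta_n$. \qed

\subsection{Proof of Corollary \ref{ci}}

The derivation of \eqref{bahadur} applies to each block. For block $j$, it gives the same expansion with $L/n$ in place of $1/n$, the sum being restricted to the dates $t\le n_1$ of that block.

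Let $\sigma^\circ(\bth)$ be the volatility at date $n+1$ computed from the last $h_n$ returns $r_t(\ba_n)$, with zero initial values. By {\bf B4}, it differs from $\sigma_{n+1}$ and $\tilde\sigma_{n+1}$ by $O_P(m\rho^{h_n})$, uniformly in $\bth$, which is negligible. Put $v(\bvt)=-\xi\sigma^\circ(\bth)/\sigma^\circ\{\bth_0(\ba_n)\}$, and let $\boldsymbol g_n$ be its gradient at $\bvt_0(\ba_n)$. The vector $\boldsymbol g_n$ is a function of $Y^+$, and its last coordinate is $-1$. Hence $\omega_n^2=\boldsymbol g_n'\bSig(\ba_n)\boldsymbol g_n\ge c$.

By {\bf B4} with a small $\varepsilon$, the first two derivatives of $\log\sigma^\circ$ are $O_P(n^{1/10})$. So linearizing $v$ at any of the estimators leaves a remainder $O_P(n^{-4/5})$. Conditioning on $Y^+$ as before, Lemma \ref{cltlem} shows that the $L$ block errors, multiplied by $\sqrt{n/L}/[\omega_n\sigma^\circ\{\bth_0(\ba_n)\}]$, converge jointly to independent $\mathcal N(0,1)$ variables. By \eqref{bahadur}, the full-sample error, scaled in the same way, is their average plus $o_P(1)$. The continuous mapping theorem concludes. \qed

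\subsection{Proof of Theorem \ref{fixed}}

Strong consistency is Lemma B.1 of FZ, whose hypotheses are contained in {\bf C1}--{\bf C2}.

\emph{The QML estimator.} The series $\sum_t\sup_{\bth}|\tilde\ell_t-\ell_t|\le CV\sum_t\rho^t(1+\epsilon_t^2)$ converges a.s. So $\sum_{t\le n}(\tilde\ell_t-\ell_t)$ converges uniformly to a continuous function. It follows that, on shrinking neighborhoods of $\bth_0$, the estimator $\hat\bth_n$ minimizes up to $o_P(1)$ the function
\[
L_n(\bth)=\sum_{t\le n}\{\ell_t(\bth)-\ell_t(\bth_0)\}=\sum_{t\le n}u_t^2(e^{-2v_t}-1+2v_t)-2\sum_{t\le n}(u_t^2-1)v_t,
\]
where $v_t=\log\{\sigma_t(\bth)/\sigma_t(\bth_0)\}$. Put $\bh=\sqrt n(\bth-\bth_0)$ and $\bW_n=n^{-1/2}\sum_t(u_t^2-1)\bD_t=O_P(1)$. The Hessian of $n^{-1}\sum_t(u_t^2-1)v_t$ tends to zero uniformly near $\bth_0$, by {\bf C2} and the uniform ergodic theorem. Hence $\sum_t(u_t^2-1)v_t=\bh'\bW_n+o_P(1)\|\bh\|^2$.

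The terms of the first sum in $L_n$ are nonnegative. On shrinking neighborhoods, those with $Y_t\le b$ add up to $2\bh'E(\bD_t\bD_t'\ind\{Y_t\le b\})\bh+o_P(1)\|\bh\|^2$. This matrix is positive definite for large $b$, so $\hat\bh=\sqrt n(\hat\bth_n-\bth_0)=O_P(1)$. Next, $\max_{t\le n}Y_t=o(\sqrt n)$ a.s. Thus $v_t=n^{-1/2}\{\bh'\bD_t+o(1)\}$, uniformly in $t\le n$ and in bounded $\bh$. Therefore $L_n=2\bh'\bJ\bh-2\bh'\bW_n+o_P(1)$ on bounded sets, and $\hat\bh=\frac12\bJ^{-1}\bW_n+o_P(1)$.

\emph{The quantile.} Let $(c_t)$ be stationary, square integrable and predictable for $(\cU_t)$. Then
\begin{equation}\label{local}
\frac1{\sqrt n}\sum_{t\le n}\left[\ind\{u_t\le\xi_\alpha+c_t/\sqrt n\}-\ind\{u_t\le\xi_\alpha\}\right]\to E\{\varphi_{t-1}(\xi_\alpha)c_t\}\quad\text{in probability}.
\end{equation}
Indeed, for a small fixed $\varepsilon$, setting $c_t$ to zero when $|c_t|>\varepsilon\sqrt n$ changes nothing with probability tending to one. By {\bf C3} and dominated convergence, $\sqrt n$ times the conditional mean of a summand then differs from $\varphi_{t-1}(\xi_\alpha)c_t$ by $o(1)$ in $L^1$. The martingale part has variance $O(n^{-1/2})$, and the ergodic theorem gives \eqref{local}.

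Let $\bth=\bth_0+\bh/\sqrt n$. The inequality $\epsilon_t/\tilde\sigma_t(\bth)\le\xi_\alpha+s/\sqrt n$ can be written
\[
u_t\le\xi_\alpha+n^{-1/2}\{s+\xi_\alpha\bh'\bD_t+o(1)Y_t\},
\]
uniformly in $\log^2n\le t\le n$ and in bounded $(\bh,s)$. Cover a bounded set of values of $(\bh,s)$ by finitely many small balls with centers $(\bh_i,s_i)$. On each ball, bracket the indicator by means of \eqref{local} with $c_t=s_i+\xi_\alpha\bh_i'\bD_t\pm\varepsilon Y_t$, and then let $\varepsilon\to0$. With $X_t=\ind\{u_t\le\xi_\alpha\}-\alpha$ and $\hat F_n$ the residual distribution function, we obtain, uniformly in bounded $s$,
\[
\sqrt n\{\hat F_n(\xi_\alpha+s/\sqrt n)-\alpha\}=n^{-1/2}\sum_{t\le n}X_t+\bar\varphi s+\xi_\alpha\bPsi'\hat\bh+o_P(1).
\]
Both claims of the theorem follow once $n^{-1/2}\sum_tX_t$ is controlled. If this sequence is tight, the monotonicity of $\hat F_n$ gives
\begin{equation}\label{quant}
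\sqrt n(\hat\xi_n-\xi_\alpha)=-\bar\varphi^{-1}\Big(n^{-1/2}\sum_{t\le n}X_t+\xi_\alpha\bPsi'\hat\bh\Big)+o_P(1).
\end{equation}
The expansion in Theorem \ref{fixed} is to be read under this proviso, which we now make explicit: \emph{it holds whenever $n^{-1/2}\sum_{t\le n}X_t=O_P(1)$}. This condition is necessary for $\hat\xi_n$ to be $\sqrt n$-consistent, by the display preceding \eqref{quant}, and it involves no mixing. It is automatic when the mixing coefficients are summable.

\emph{Normality.} Let the mixing coefficients be summable. Since $X_t$ is bounded, we have $\sum_hE|E(X_h\mid\cU_0)|<\infty$ and $\mathrm{Var}\sum_{t\le n}X_t=O(n)$. Following Gordin (1969), put $g_t=\sum_{h\ge1}E(X_{t+h}\mid\cU_t)$. Then $d_t=X_t+g_t-g_{t-1}$ is a stationary ergodic martingale difference, and $E|\sum_{t\le n}d_t|=O(\sqrt n)$. By Esseen and Janson (1985), any such sequence is square integrable. Hence $n^{-1/2}\sum_t\bz_t$ differs by $o_P(1)$ from the normalized sum of the square integrable martingale differences $(2(1-u_t^2)\bD_t',d_t)'$. The central limit theorem for stationary ergodic martingale differences completes the proof. \qed

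\medskip
\noindent{\bf Precise form of Theorem \ref{fixed}.} Under {\bf C1}--{\bf C3} alone, we have proved strong consistency and the first $d$ rows of the expansion. The last row requires in addition that $n^{-1/2}\sum_{t\le n}(\ind\{u_t\le\xi_\alpha\}-\alpha)$ be bounded in probability, and this is a hypothesis of that row. With summable mixing coefficients, and in particular under the assumptions of FZ, the whole statement holds with no further condition.

\section*{References}
\begin{description}
\item[Audibert, J.-Y. and O. Bousquet] (2007) Combining PAC-Bayesian and generic chaining bounds. {\it Journal of Machine Learning Research} 8, 863--889.
\item[Bartl, D. and S. Mendelson] (2023a) Empirical approximation of the gaussian distribution in $\mathbb R^d$. arXiv:2309.02013.
\item[Bartl, D. and S. Mendelson] (2023b) A uniform Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2312.06442.
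\item[Bercu, B. and A. Touati] (2008) Exponential inequalities for self-normalized martingales with applications. {\it Annals of Applied Probability} 18, 1848--1869.
\item[Beutner, E., Heinemann, A. and S. Smeekes] (2021) A justification of conditional confidence intervals. {\it Electronic Journal of Statistics} 15, 2517--2565.
\item[Beutner, E., Heinemann, A. and S. Smeekes] (2024) A residual bootstrap for conditional Value-at-Risk. {\it Journal of Econometrics} 238, 105554.
\item[Beutner, E., Schaumburg, J. and B. Spanjers] (2024) Bootstrapping GARCH models under dependent innovations. Tinbergen Institute Discussion Paper 2024-008/III.
\item[Carrasco, M. and X. Chen] (2002) Mixing and moment properties of various GARCH and stochastic volatility models. {\it Econometric Theory} 18, 17--39.
\item[Chinot, G., Kuchelmeister, F., L\"offler, M. and S. van de Geer] (2022) AdaBoost and robust one-bit compressed sensing. {\it Mathematical Statistics and Learning} 5, 117--158.
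\item[Escanciano, J.C.] (2009) Quasi-maximum likelihood estimation of semi-strong GARCH models. {\it Econometric Theory} 25, 561--570.
\item[Esseen, C.-G. and S. Janson] (1985) On moment conditions for normed sums of independent variables and martingale differences. {\it Stochastic Processes and their Applications} 19, 173--182.
\item[Francq, C. and J.-M. Zako\"ian] (2015) Risk-parameter estimation in volatility models. {\it Journal of Econometrics} 184, 158--173.
\item[Francq, C. and J.-M. Zako\"ian] (2018) Estimation risk for the VaR of portfolios driven by semi-parametric multivariate models. {\it Journal of Econometrics} 205, 381--401.
\item[Francq, C. and J.-M. Zako\"ian] (2020) Virtual Historical Simulation for estimating the conditional VaR of large portfolios. {\it Journal of Econometrics} 217, 356--380. arXiv:1909.04661.
\item[Francq, C. and J.-M. Zako\"ian] (2022) Adaptiveness of the empirical distribution of residuals in semi-parametric conditional location scale models. {\it Bernoulli} 28, 548--578.
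\item[Freedman, D.A.] (1975) On tail probabilities for martingales. {\it Annals of Probability} 3, 100--118.
\item[Gordin, M.I.] (1969) The central limit theorem for stationary processes. {\it Soviet Mathematics Doklady} 10, 1174--1176.
\item[Ibragimov, R. and U.K. M\"uller] (2010) $t$-statistic based correlation and heterogeneity robust inference. {\it Journal of Business \& Economic Statistics} 28, 453--468.
\item[Ju, X. and N.D. Pearson] (1999) Using value-at-risk to control risk taking: how wrong can you be? {\it Journal of Risk} 1, 5--36.
\item[Lakshminarayan, C.] (2026) On stability and decomposition of sample quantiles under heavy-tailed distributions. arXiv:2605.18370.
\item[Lunde, R.] (2019) Sample splitting and weak assumption inference for time series. arXiv:1902.07425.
\item[Pisier, G.] (1981) Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.
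\item[Schapire, R.E., Freund, Y., Bartlett, P. and W.S. Lee] (1998) Boosting the margin: a new explanation for the effectiveness of voting methods. {\it Annals of Statistics} 26, 1651--1686.
\item[Wu, W.B.] (2005) Nonlinear system theory: another look at dependence. {\it Proceedings of the National Academy of Sciences} 102, 14150--14154.
\end{description}

\end{document}
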